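# Potential-Based Bounds for Prediction with Expert Advice via One-Dimensional Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobzar, Kohn and Wang used sub- and supersolutions of a partial differential equation (PDE) to bound the regret in the finite-horizon expert problem, for every horizon and every number $N$ of experts. We give a short, self-contained proof of their result, covering both the general theorems and the explicit bounds from their heat and max potentials. The method is to write each potential as an integral of a distribution function over the real line. The max potential turns out to be an expected water level. Its Hessian is therefore a mixture of Laplacians of complete graphs, and the required differential inequalities follow by counting edges. For the heat potential, one integration by parts controls all the higher derivatives and makes the errors polylogarithmic in $N$.

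## 1 Introduction

In the *expert problem*, a *player* repeatedly chooses which of $N\ge2$ experts to follow, while an *adversary* sets the experts' losses. The *regret* is the amount by which the player's total loss exceeds that of the best expert.

> *The game.* In each round, knowing the past, the player chooses a distribution $p$ on $\{1,\dots,N\}$ and the adversary chooses a distribution $a$ on $[-1,1]^N$. An expert $I\sim p$ and a loss vector $q\sim a$ are then drawn independently and announced. The number of rounds is fixed in advance.

Exponential weights and independent random losses are optimal when the horizon and then $N$ tend to infinity (Cesa-Bianchi and Lugosi, 2006). Cover (1967) solved the game for two experts, and Abbasi-Yadkori et al. (2017) found the leading term for three. For fixed $N$, the leading term solves a nonlinear PDE (Drenska and Kohn, 2020). Explicit solutions are known up to $N=5$ (Bayraktar et al., 2020a; Calder and Drenska, 2026a).

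Building on Rakhlin et al. (2012) and Rokhlin (2017), Kobzar, Kohn and Wang (2020), henceforth KKW, obtained bounds for every $N$ and every horizon. Their result has two parts. Their Theorems 1 and 3 turn sub- and supersolutions into regret bounds. Their Sections 5 and 6 apply these theorems to two potentials and six strategies, giving explicit bounds that are sharp to leading order for $N=2,3$. Most of the proof, their Appendices F–M, goes into the second part.

We prove both parts, for the same strategies and all starting positions. The leading terms are the same, and the errors are of the same or smaller order. There are three simplifications.

1. **The max potential is an expected water level** (Section 6). This gives one formula for its Hessian on all of $\mathbb R^N$. There is no gluing across the walls where experts tie, no max-cut theorem for weighted graphs, and no case analysis of third derivatives.
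2. **One recursion bounds the derivatives of the heat potential** (Section 5). It needs neither their signs nor cancellations among them. The underlying integral formula also reduces the analysis of the comb adversary to an alternating sum.
3. **One identity proves both general theorems** (Sections 3 and 4). This is the smallest change: the argument is still Taylor expansion, as in Rokhlin and KKW, but it is carried out only once.

The proofs use only calculus and elementary probability.

## 2 Notation

Rounds are indexed by negative integers, and the game ends at time $0$. The state $x\in\mathbb R^N$ lists the regret against each expert. In one round it changes by $r=q_I\mathbf 1-q$, and the final payoff is $\max_i x_i$. We rank coordinates as $x_{(1)}\ge\dots\ge x_{(N)}$, breaking ties arbitrarily, and call expert $(1)$ the *leader*.

For a game started at $(x,t)$, let $v_a(x,t)$ be the infimum over players of the expected payoff against the adversary $a$. Let $v_p(x,t)$ be the supremum over adversaries against the player $p$.

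A *potential* is a function $u$ on $\mathbb R^N\times(-\infty,0]$ with $u(x+c\mathbf 1,t)=u(x,t)+c$. We require that $u_t$ and $D^2u$ be continuous for $t<0$, and that $u_t(x,\cdot)$ and $D^2u(\cdot,t)$ be Lipschitz for $t\le-1$. Put
$$\mathcal L_qu=u_t+\tfrac12D^2u[q,q].$$
Since $\sum_i\partial_iu=1$, the rows of $D^2u$ sum to zero. In terms of the *weights* $\omega_{ij}=-\partial_{ij}u$, $i\ne j$, this gives
$$\partial_{ii}u=\sum_{j\ne i}\omega_{ij},\qquad D^2u[q,q]=\sum_{i<j}\omega_{ij}(q_i-q_j)^2.\tag{1}$$

In conditions concerning round $\tau$, suprema and infima are essential. Those of $u_{tt}$ are over $\{x\}\times[\tau,\tau+1]$. Those of $D^3u[q,q,q]$ and $D^4u[q,q,q,q]$ are over the segment $[x,x-q]\times\{\tau+1\}$, with derivatives taken along the segment.

Let $Z\in\mathbb R$ and $G\in\mathbb R^N$ be standard Gaussians, and let $f$ and $F$ be the density and distribution function of $Z$. Given a *diffusion factor* $\kappa>0$, set $\sigma=\sqrt{2\kappa|t|}$. Finally, let $\ell(t)=1+\log|t|$ and $\mu_\alpha=\mathbb E\max_i|G_i|^\alpha$. A union bound gives $\mu_\alpha=O((\log N)^{\alpha/2})$.

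## 3 Lower Bounds

An adversary is *balanced* if $\mathbb Eq$ is a multiple of $\mathbf 1$. It is *symmetric* if $q$ and $-q$ have the same law, which implies that it is balanced.

> A *lower bound pair* consists of a potential $u$ and an adversary $a=a_\tau(x)$, balanced for $\tau\le-2$, such that
> $$u(x,0)\le\max_ix_i,\qquad \mathbb E_{a_\tau(x)}\mathcal L_qu(x,\tau+1)\ge0\quad(\tau\le-2).$$

Here and in the next section, the error has the form $E(t)=C+\sum_{\tau=t}^{-2}K(\tau)$.

**Theorem 1 (Lower bound).** *Let $(u,a)$ be a lower bound pair. Suppose that the last round decreases $u$ by at most $C$ in expectation, for every state and every player. Suppose also that*
$$\tfrac12\sup u_{tt}+\tfrac16\sup D^3u[q,q,q]\le K(\tau)$$
*for $t\le\tau\le-2$, all $x$, and all $q$ in the support of $a_\tau(x)$. Then $v_a(x,t)\ge u(x,t)-E(t)$.*

*If $a$ is symmetric and $D^3u(\cdot,\tau+1)$ is Lipschitz, the third-order term may be replaced by $-\frac1{24}\inf D^4u[q,q,q,q]$.*

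*If both inequalities defining the pair are equalities, and the conditions on $C$ and $K$ hold with each term replaced by its largest absolute value, then $|v_a-u|\le E(t)$.*

The proof is in Appendix A.

## 4 Upper Bounds

> An *upper bound potential* is a potential $u$, nondecreasing in each $x_i$, such that
> $$u(x,0)\ge\max_ix_i,\qquad \mathcal L_qu\le0\quad(t<0,\ q\in[-1,1]^N).$$
> Its *player* uses the probability vector $\nabla u(x,\tau+1)$ in round $\tau\le-2$ and any distribution in round $-1$.

**Theorem 2 (Upper bound).** *Let $p$ be the player of an upper bound potential $u$. Suppose that the last round increases $u$ by at most $C$ in expectation, for every state and every adversary. Suppose also that*
$$-\tfrac12\inf u_{tt}-\tfrac16\inf D^3u[q,q,q]\le K(\tau)$$
*for $t\le\tau\le-2$, all $x$, and all $q\in[-1,1]^N$. Then $v_p(x,t)\le u(x,t)+E(t)$.*

This is also proved in Appendix A.

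In our applications $u(x,0)=\max_ix_i$, and we have bounds of the form
$$|u(x,-1)-u(x,0)|\le B_0,\qquad |u_{tt}|\le B_2|t|^{-3/2}.$$
For the relevant $q$ we also have either $|D^3u[q,q,q]|\le B_3|t|^{-1}$ or, with a symmetric adversary, $|D^4u[q,q,q,q]|\le B_4|t|^{-3/2}$. One round changes $\max_ix_i$ by at most $2$, so $C=2+B_0$ is admissible. Since $\sum_{n\ge1}n^{-3/2}\le3$, the errors in the two cases are at most
$$2+B_0+\tfrac32B_2+\tfrac16B_3\,\ell(t)\qquad\text{and}\qquad 2+B_0+\tfrac32B_2+\tfrac18B_4.\tag{2}$$

## 5 Heat Potentials

The *heat potential* is $\varphi^\kappa(x,t)=\mathbb E\max_i(x_i+\sigma G_i)$. It satisfies $\varphi_t=-\kappa\Delta\varphi$ and is used with four strategies.

> The *randomized adversary* $a^r$ draws $q$ uniformly from $\{\pm1\}^N$.
>
> The *heat adversary* $a^h$ draws $q$ uniformly from the sign vectors with $|\sum_iq_i|\le1$.
>
> The *comb adversary* $a^c$ plays $\pm q^c$ with equal probability, where $q^c_{(i)}=(-1)^{i+1}$.
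>
> The *heat player* $p^h$ is the player of $\varphi^1$.

An integrable real random variable $X$ satisfies
$$\mathbb EX=\int_{\mathbb R}\big(1_{s>0}-\mathbb P(X\le s)\big)\,ds.\tag{3}$$
By scaling, it suffices to compute spatial derivatives at $\sigma=1$. Then
$$\varphi=\int(1_{s>0}-P)\,ds,\qquad P=\prod_iF(s-x_i).\tag{4}$$
With $b_i=(f/F)(s-x_i)$, differentiation gives
$$\partial_i\varphi=\int Pb_i\,ds\ge0,\qquad \omega_{ij}=\int Pb_ib_j\,ds\ge0.$$
By (1),
$$\mathcal L_q\varphi=\sum_{i<j}\omega_{ij}\Big(\tfrac12(q_i-q_j)^2-2\kappa\Big).\tag{5}$$

For $\kappa=1$ every term is nonpositive, so $\varphi^1$ is an upper bound potential.

For a random sign vector, (5) has mean zero if $\mathbb P(q_i\ne q_j)=\kappa$ for every pair. This holds for $a^r$ with $\kappa=\frac12$. Each vector played by $a^h$ separates $\lfloor N^2/4\rfloor$ pairs, so by symmetry it holds for $a^h$ with
$$\kappa_h=\lfloor N^2/4\rfloor\Big/\binom N2\in(\tfrac12,1].$$

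For the comb adversary and $\kappa=\frac12$, formula (5) becomes
$$\mathcal L_{q^c}\varphi=-\sum_{i<j}\omega_{ij}q^c_iq^c_j=\frac12\int P\Big(\sum_ib_i^2-\big(b_{(1)}-b_{(2)}+b_{(3)}-\cdots\big)^2\Big)ds.$$
The ratio $F(z)/f(z)=\int_0^\infty e^{zy-y^2/2}dy$ is increasing, so $b_{(1)}\ge b_{(2)}\ge\dots\ge0$. The alternating sum therefore lies in $[0,b_{(1)}]$, and $\mathcal L_{q^c}\varphi\ge0$.

Appendix B estimates the errors, completing the proof of the following theorem.

**Theorem 3 (Heat-based strategies).** *Let $E^\varphi=2+13\mu_1+5\mu_3$. For all $x$ and all integers $t\le-1$,*
$$|v_{a^r}-\varphi^{1/2}|\le E^\varphi,\qquad |v_{a^h}-\varphi^{\kappa_h}|\le E^\varphi,\qquad v_{a^c}\ge\varphi^{1/2}-E^\varphi,$$
$$v_{p^h}\le\varphi^1+2+5\mu_1+2\mu_3+\tfrac12(1+\mu_2)\,\ell(t).$$

The regret bounds are the case $x=0$, where $\varphi^\kappa(0,t)=\sqrt{2\kappa|t|}\;\mathbb E\max_iG_i$. For $N=2$ we have $\kappa_h=1$, so $a^h$ and $p^h$ are optimal to leading order.

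## 6 Max Potentials

Let $\bar x$ be the mean of the coordinates of $x$, and let $d_l=\sum_{i\le l}(x_{(i)}-x_{(l+1)})$. The *max potential* of KKW is
$$\psi^\kappa(x,t)=\bar x+\sum_{l=1}^{N-1}\frac{\mathbb E|d_l+\sigma Z|}{l(l+1)}.\tag{6}$$
They write it using $\mathbb E|z+Z|=\sqrt{2/\pi}\,e^{-z^2/2}+z\operatorname{erf}(z/\sqrt2)$.

> The *max adversary* $a^m$ plays $\pm q^m$ with equal probability, where $q^m$ equals $1$ at the leader and $-1$ elsewhere.
>
> The *max player* $p^m$ is the player of $\psi^{\kappa_m}$, where $\kappa_m=2\lfloor N^2/4\rfloor/(N-1)$.

The difficulty with (6) is its dependence on the ranking. To remove it, view the $x_i$ as the heights of $N$ columns. For a level $s$, define
$$A(s)=\{i:x_i>s\},\qquad k(s)=|A(s)|,\qquad V(x,s)=\sum_i(x_i-s)_+.$$
Thus $V$ is the volume above the level $s$. For $y\ge0$, the *water level* $L(x,y)$ is the unique $s\le\max_ix_i$ with $V(x,s)=y$.

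Let $Y=\sigma|Z|$ and $Q(y)=\mathbb P(Y>y)=2-2F(y/\sigma)$. For $y\ge0$ we have $Q'\le0\le Q''$ and $Q_t=-\kappa Q''$.

**Lemma 4 (Water-level formula).** *We have*
$$\psi(x,t)=\mathbb E\big[L(x,Y)+Y\big],\tag{7}$$
*and $0\le\psi-\max_ix_i\le\sigma$. For $t<0$, the function $\psi$ is $C^2$ in $x$ and nondecreasing in each coordinate, and*
$$\omega_{ij}=\int_{-\infty}^{\min(x_i,x_j)}Q''(V)\,ds,\qquad \psi_t=-\kappa\int_{-\infty}^{\max_ix_i}(k-1)\,Q''(V)\,ds.\tag{8}$$

The proof is in Appendix C. The following picture motivates (7) but is not needed for the proof. Modulo $\mathbf 1$, the max adversary moves only the leader, by the steps of a random walk. Each new minimum of the walk removes volume from the top of the columns. At the end, the leader stands above the resulting level by roughly the height of the walk over its minimum. For Brownian motion, that height and the depth of the minimum each have the law of $Y$.

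Write $\Gamma_A(q)=\sum_{i<j,\ i,j\in A}(q_i-q_j)^2$ for the quadratic form of the complete graph on $A$. By (1) and (8),
$$\mathcal L_q\psi=\int_{-\infty}^{\max_ix_i}\Big(\tfrac12\Gamma_{A(s)}(q)-\kappa\,(k(s)-1)\Big)\,Q''(V)\,ds.\tag{9}$$
Both differential inequalities can now be checked one level at a time.

*The adversary.* Every nonempty $A(s)$ contains the leader, and $q^m$ separates it from the other $k-1$ members. Hence
$$\tfrac12\Gamma_{A(s)}(\pm q^m)=2(k-1),\tag{10}$$
and $\mathcal L_{\pm q^m}\psi=0$ when $\kappa=2$.

*The player.* The convex function $\Gamma_A$ attains its maximum over $[-1,1]^N$ at a sign vector. A sign vector separates at most $\lfloor k^2/4\rfloor$ pairs among $k$ points. Hence
$$\tfrac12\Gamma_{A(s)}(q)\le2\lfloor k^2/4\rfloor\le\kappa_m(k-1).\tag{11}$$
The last step holds because $2\lfloor k^2/4\rfloor/(k-1)$ is nondecreasing for $k\ge2$: it equals $(k+1)/2$ for odd $k$ and lies in $[k/2,(k+2)/2]$ for even $k$. So $\mathcal L_q\psi\le0$ when $\kappa=\kappa_m$.

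Appendix D estimates the errors for both strategies at once, completing the proof of the following theorem.

**Theorem 5 (Max-based strategies).** *Let $E^\psi_\kappa(t)=2+3\sqrt\kappa+\frac14(N-1)\,\ell(t)$. For all $x$ and all integers $t\le-1$,*
$$|v_{a^m}-\psi^\kappa|\le E^\psi_\kappa(t)\quad\text{for }\kappa=2,\qquad\quad v_{p^m}\le\psi^\kappa+E^\psi_\kappa(t)\quad\text{for }\kappa=\kappa_m.$$

At the origin, $\psi^\kappa(0,t)=\frac{2(N-1)}N\sqrt{\kappa|t|/\pi}$. For $N=2,3$ we have $\kappa_m=2$, so the two bounds meet. The minimax regret is $\sqrt{2|t|/\pi}+O(\ell(t))$ for two experts and $\frac43\sqrt{2|t|/\pi}+O(\ell(t))$ for three.

Equations (1) and (8) also give $\partial_{ii}\psi=\int_{-\infty}^{x_i}(k-1)Q''(V)\,ds$, which is largest at the leader. This proves KKW's Claim 5, that $\psi$ is a classical solution of $\psi_t+\kappa\max_i\partial_{ii}\psi=0$.

## 7 Related Work

### 7.1 Relationship to Existing Proofs

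The potentials, the heat and max players, the diffusion factors, and the statements of Theorems 1 and 2 are taken from KKW. So is the view of the Hessian as a graph Laplacian. We know of no other proof of their bounds for general $N$.

KKW differentiate (6) within each ranking sector and obtain $C^2$ regularity by a reflection argument. To find $\kappa_m$, they determine the maximum cuts of a family of weighted graphs by induction and an exchange argument, and then optimize over the weights. Formulas (8)–(11) replace these steps. We have not seen (7) in the literature. Descriptions of rank-based adversaries by reflected walks and Brownian motions appear in Gravin et al. (2016) and Bayraktar et al. (2020b).

The sign argument showing that $\varphi^1$ is a supersolution goes back to Abernethy et al. (2014). Our count for $\kappa_h$ restates the symmetry argument of KKW. Polylogarithmic bounds on sums of derivatives are known for Gaussian probabilities of rectangles (Anderson et al., 1998; Fang and Koike, 2021, Lemma 2.2; Zhang, 2022). Appendix B gives a direct proof of the analogue for the expected maximum.

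### 7.2 Relationship to Existing Bounds

For $|t|\ge2$, the orders of the errors compare as follows.

| Strategy | KKW | This paper |
|---|---|---|
| $a^r,a^c,a^h$ | $\min\{N^{3/2},\ \sqrt{N\log N}+\sqrt N\log\lvert t\rvert\}$ | $(\log N)^{3/2}$ |
| $p^h$ | $\sqrt{N\log N}+\sqrt N\log\lvert t\rvert$ | $(\log N)^{3/2}+\log N\,\log\lvert t\rvert$ |
| $a^m,p^m$ | $N\log\lvert t\rvert$ | $N\log\lvert t\rvert$ |

Our numerical constants are not optimized, and we do not claim that they improve on those of KKW for every $N$ and $t$. For two experts, Greenstreet et al. (2022) give a player with bounded error. For $N\ge6$, Calder and Drenska (2026b) show that no fixed rank-based adversary is globally optimal.

## 8 Conclusions

Both potentials of KKW are integrals of explicit distribution functions over a single level variable. In that form, the differential inequalities can be checked level by level, and the errors reduce to one-dimensional estimates. This recovers their bounds for all $N$ and all horizons, including the sharp leading terms for two and three experts.

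## Appendix A. Proof of Theorems 1 and 2

Consider round $\tau\le-2$ at state $x$, and put $g(\theta)=u(x-\theta q,\tau+1)$. Since $u(x+r,\tau+1)=q_I+g(1)$, Taylor's formula at $(x,\tau+1)$ gives
$$u(x+r,\tau+1)-u(x,\tau)=(q_I-\nabla u\cdot q)+\mathcal L_qu-\int_0^1\theta\,u_{tt}(x,\tau+\theta)\,d\theta+\int_0^1\frac{(1-\theta)^2}2g'''(\theta)\,d\theta.$$
Here $g'''=-D^3u[q,q,q]$, and the two integration weights have masses $\frac12$ and $\frac16$.

Given the past, the first bracket has mean $(p-\nabla u)\cdot\mathbb Eq$. This vanishes if $p=\nabla u$. It also vanishes if the adversary is balanced, because $p$ and $\nabla u$ both have coordinate sum $1$.

Whatever the opponent does, the expected increment is therefore at least $-K(\tau)$ in Theorem 1 and at most $K(\tau)$ in Theorem 2. In the two-sided case its absolute value is at most $K(\tau)$. Sum over $\tau$, add the last round, and compare $u(\cdot,0)$ with the payoff.

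For the fourth-order version, write the last integral as
$$\tfrac16g'''(0)+\int_0^1\tfrac16(1-\theta)^3g''''(\theta)\,d\theta.$$
The first term is odd in $q$, so it has mean zero for a symmetric adversary. The new weight has mass $\frac1{24}$, and $g''''=D^4u[q,q,q,q]$. ∎

## Appendix B. Heat Potential Error Terms

Take $\sigma=1$ and put $z_i=s-x_i$. For integers $n\ge1$ and $\alpha\ge0$, define
$$J(n,\alpha)=\sum_{i_1,\dots,i_n\text{ distinct}}\ \int|z_{i_1}|^\alpha f(z_{i_1})\cdots f(z_{i_n})\prod_{j\notin\{i_1,\dots,i_n\}}F(z_j)\,ds.$$
The sum is over ordered tuples and is zero when $n>N$. If $i^*$ maximizes $x_i+G_i$, then $J(1,\alpha)=\mathbb E|G_{i^*}|^\alpha\le\mu_\alpha$.

The $s$-derivative of each integrand integrates to zero. The terms in which a factor $F$ is differentiated add up to exactly $J(n+1,\alpha)$. For the other terms, use $f'(z)=-zf(z)$, Young's inequality
$$|z|^\alpha|z'|\le\frac{\alpha|z|^{\alpha+1}+|z'|^{\alpha+1}}{\alpha+1},$$
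and the symmetry of the sum in $i_1,\dots,i_n$. The result is
$$J(n+1,\alpha)\le n\,J(n,\alpha+1)+\alpha\,J(n,\alpha-1),\tag{12}$$
where the last term is absent if $\alpha=0$. In particular,
$$\begin{aligned}
J(2,0)&\le\mu_1,& J(2,1)&\le\mu_2+1,& J(2,2)&\le\mu_3+2\mu_1,\\
J(3,0)&\le2\mu_2+2,& J(3,1)&\le2\mu_3+5\mu_1,& J(4,0)&\le6\mu_3+15\mu_1.
\end{aligned}$$

Differentiating (4) one, two, three or four times in $x_i$ replaces $F(z_i)$, up to sign, by $f(z_i)$ times $1$, $z_i$, $z_i^2-1$ or $z_i^3-3z_i$. Let $\|\cdot\|_1$ denote the sum of the absolute entries of a tensor. Grouping entries according to which indices coincide, we get
$$\begin{aligned}
\|D^3\varphi\|_1&\le(\mu_2+1)+3J(2,1)+J(3,0)\le6(\mu_2+1),\\
\|D^4\varphi\|_1&\le(\mu_3+3\mu_1)+4\big(J(2,2)+J(2,0)\big)+3J(2,2)+6J(3,1)+J(4,0)\le26\mu_3+66\mu_1,\\
|\Delta^2\varphi|&\le(\mu_3+3\mu_1)+J(2,2)\le2\mu_3+5\mu_1.
\end{aligned}$$

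For general $\sigma$, a spatial derivative of order $j$ gains the factor $\sigma^{1-j}$. Also $\varphi_{tt}=\kappa^2\Delta^2\varphi$ and $|\varphi-\max_ix_i|\le\sigma\mu_1$. For $\frac12\le\kappa\le1$ we may therefore take
$$B_0=\sqrt2\,\mu_1,\qquad B_2=\frac{2\mu_3+5\mu_1}{\sqrt8},\qquad B_3=\frac{3(\mu_2+1)}\kappa,\qquad B_4=26\mu_3+66\mu_1.$$
Use the first bound in (2) for $p^h$ and the second for the three adversaries, all of which are symmetric. This proves Theorem 3. ∎

## Appendix C. Proof of Lemma 4

We first show that
$$L(x,y)+y=\bar x+\sum_{l=1}^{N-1}\frac{\max(d_l,y)}{l(l+1)}.$$
Note that $d_l=V(x,x_{(l+1)})$, and put $d_0=0$, $d_N=\infty$. For $d_{j-1}<y<d_j$, exactly $j$ columns rise above the water level, so both sides have slope $1-1/j$. Both sides are continuous and equal $\bar x+(1-1/N)y$ for large $y$. Hence they agree everywhere.

For $d,y\ge0$ we have $\max(d,y)=\frac12(|d+y|+|d-y|)$. Setting $y=Y$ and taking expectations gives (7). Since $L(x,y)+y$ starts at $\max_ix_i$ and has slope in $[0,1]$, we also get $0\le\psi-\max_ix_i\le\mathbb EY\le\sigma$.

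Next, $L(x,Y)\le s$ holds, almost surely, exactly when $Y\ge V(x,s)$. So (3) gives
$$\psi=\int_0^\infty Q(y)\,dy+\int_{\mathbb R}\big(1_{s>0}-Q(V(x,s))\big)\,ds.\tag{13}$$
We may differentiate under the integral by dominated convergence, since $V$ is Lipschitz in $x$ and the derivatives of $Q$ have Gaussian decay. As $\partial_iV=1_{s<x_i}$ for $s\ne x_i$,
$$\partial_i\psi=-\int_{-\infty}^{x_i}Q'(V)\,ds\ge0.$$
Differentiating in $x_j$, $j\ne i$, gives the formula for $\omega_{ij}$ in (8), which is continuous on $\mathbb R^N\times(-\infty,0)$. By (6), $\psi(x+c\mathbf 1,t)=\psi(x,t)+c$, so $\partial_i\psi=1-\sum_{j\ne i}\partial_j\psi$. It follows that $\partial_{ii}\psi$ also exists and is continuous.

Finally, since $\partial_sV=-k$, any integrable $h$ satisfies
$$\int_{-\infty}^{\max_ix_i}k\,h(V)\,ds=\int_0^\infty h(y)\,dy.\tag{14}$$
Differentiate (13) in $t$ using $Q_t=-\kappa Q''$, and apply (14) to the first integral. The levels $s\ge\max_ix_i$ contribute nothing, because $Q(V)=1$ there. This gives the formula for $\psi_t$ in (8). ∎

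## Appendix D. Max Potential Error Terms

The function $Q''(y)=2yf(y/\sigma)/\sigma^3$ rises from $0$ to $2f(1)/\sigma^2<1/(2\sigma^2)$ and then falls to $0$.

Move $x$ with any velocity in $[-1,1]^N$. In the formula for $\omega_{ij}$, the upper limit moves at speed at most $1$, and $V$ changes at rate at most $k$. By (14), $\omega_{ij}$ changes at rate at most
$$\max Q''+\int_0^\infty|Q'''|\,dy=3\max Q''\le\frac3{2\sigma^2}.$$
So $D^2\psi$ is Lipschitz, and (1) gives
$$|D^3\psi[q,q,q]|\le\frac3{2\sigma^2}\sum_{i<j}(q_i-q_j)^2\le\frac{3\kappa(N-1)}{\sigma^2}=\frac{3(N-1)}{2|t|}.$$
The second inequality is the case $k=N$ of (10) for the adversary and of (11) for the player.

Differentiating (8) in $t$ and using (14) once more,
$$|\psi_{tt}|\le\kappa^2\int_0^\infty|Q''''|\,dy=\frac{\kappa^2}{\sigma^3}\,\mathbb E|Z^3-3Z|\le\frac{\sqrt6\,\kappa^2}{\sigma^3}\le\frac{\sqrt\kappa}{|t|^{3/2}}.$$
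Thus the first bound in (2) applies with $B_0=\sqrt{2\kappa}$, $B_2=\sqrt\kappa$ and $B_3=\frac32(N-1)$. Since $\sqrt2+\frac32<3$, this proves Theorem 5. ∎
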